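# Exponential traps next to a typical Gibbs state in the low-temperature SK model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $\beta>1$ in the zero-field Gaussian Sherrington–Kirkpatrick model, and let $q_*$ be the largest point in the support of the Parisi measure. Heat-bath dynamics started from a Gibbs sample $\sigma$ is known to mix in subexponential time. We show that exponentially slow starting states nevertheless occur at overlap arbitrarily close to $q_*$ with $\sigma$. For every $\varepsilon>0$ there is $c>0$ such that, for each sufficiently small fixed $\eta>0$, the following holds with probability tending to one over the disorder and $\sigma$. From a set of starting states of Gibbs mass at least $e^{-\eta n}$, the dynamics keeps its overlap with $\sigma$ within $\varepsilon$ of $q_*$ for time $e^{c\eta n}$, with high probability. In particular, worst-start mixing is exponentially slow at every fixed $\beta>1$.

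## 1 Introduction

The low-temperature Sherrington–Kirkpatrick (SK) model has starting states of two kinds. From a typical Gibbs sample, heat-bath dynamics mixes in time $\exp(n^{1-c})$ at every fixed $\beta>1$ [17]. At sufficiently large $\beta$, other states take exponential time to escape [22]. The known slow states are found by a counting argument that says nothing about their position relative to equilibrium.

We ask how close the slow states come to a typical start. They might be confined to a distant part of the landscape, with a definite deficit in free energy. We prove that they are not. Exponentially deep traps exist with arbitrarily small deficit per spin, and they occur beside almost every Gibbs sample, at essentially the largest overlap that equilibrium permits.

### 1.1 Model and main theorem

Let $J_{ij}$, $i<j$, be independent standard Gaussians. On $\Sigma=\{-1,1\}^n$ put
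$$H(z)=n^{-1/2}\sum_{i<j}J_{ij}z_iz_j,\qquad \pi(z)\propto e^{\beta H(z)},\qquad \langle z,z'\rangle_n=z\cdot z'/n .$$
In the heat-bath process $(X_t)$, each spin is redrawn from its conditional law under $\pi$ at rate one. Let $T(y)$ be the first time at which the law of $X_t$, started from $y$, is within $1/4$ of $\pi$ in total variation.

For $\beta>1$ the Parisi measure has support $[0,q_*]$ with $0<q_*<1$ [14]. For $S\subset\Sigma$, let $\partial_rS$ be the set of configurations within Hamming distance $r$ of both $S$ and $S^c$.

**Theorem 1 (A trap next to a typical state).** *Fix $\beta>1$ and $\varepsilon>0$. There are $c,\eta_0>0$ such that the following holds for every fixed $\eta\in(0,\eta_0)$. With probability tending to one over $J$ and $\sigma\sim\pi$, there is a set $S$, the intersection of $\Sigma$ with a half-space, such that*

1. $2e^{-\eta n}\le\pi(S)\le 1/2$;
2. $\pi(\partial_{cn}S)\le e^{-c\eta n}\pi(S)$;
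3. $\pi\{z\in S:|\langle z,\sigma\rangle_n-q_*|>\varepsilon\}\le e^{-c\eta n}\pi(S)$.

**Corollary 2 (Slow starts).** *On the same event, for large $n$, there is a set of Gibbs mass at least $e^{-\eta n}$ whose every element $y$ satisfies*
$$\mathbb P_y\big(|\langle X_t,\sigma\rangle_n-q_*|\le\varepsilon\ \text{ for all }0\le t\le e^{c\eta n/2}\big)\ge1-e^{-c\eta n/4},\qquad T(y)\ge e^{c\eta n/2}.$$

*Proof.* Let $E$ be the union of the sets in parts 2 and 3, and let $t_1=e^{c\eta n/2}$. Updates occur at total rate $n$, so the stationary process visits $E$ by time $t_1$ with probability at most $(1+nt_1)\pi(E)$. From $\pi(\cdot\mid S)$ the probability is therefore at most $2(1+nt_1)e^{-c\eta n}$. By Markov's inequality, it is at most $e^{-c\eta n/4}$ from starting states carrying at least half the mass of $S$. A trajectory that avoids $E$ stays in $S$ and has the stated overlap. The bound on $T(y)$ follows from $\pi(S)\le1/2$. ∎

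Since $c$ does not depend on $\eta$, the lifetime of these traps is at least a fixed positive power of their inverse Gibbs mass. The overlap $q_*$ is optimal for sets this heavy: for every $\varepsilon>0$, the configurations with overlap above $q_*+\varepsilon$ have exponentially small mass (Section 7).

The slow starts differ from $\sigma$ in about $(1-q_*)n/2$ spins, which is fewer than $n/(2\beta)$. We do not prove that an arbitrarily small fraction of flips suffices at fixed $\beta$.

### 1.2 Earlier mixing results and proof ingredients

Sellke proved exponential worst-start mixing for sufficiently large $\beta$ [22], using the gapped states of Minzer, Sah and Sawhney [15] and of Dandi, Gamarnik and Zdeborová [10]. Ben Arous and Jagannath obtained exponential bounds in mean-field spin glasses from barriers in the two-replica overlap [5]. For zero-field SK at all $\beta>1$, the lower bound in [18] is $\exp(n^{1/10000})$, from a typical start. Mixing is polynomial for $\beta<1$ [19] and at $\beta=1$ [20]. Corollary 2 thus gives exponential worst-start mixing on the whole remaining range, and it also locates the traps.

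A recent replica calculation predicts that the most numerous metastable states are marginal at every free energy down to equilibrium [11]. This is compatible with Theorem 1, which makes no claim that traps are the most numerous states.

Our main input is the Gaussian-query proposal of [17], with its entropy and transport comparisons to the Gibbs joint law. That proposal rests on Lopatto's support theorem [14] and is related to Montanari's algorithm [16].

Several other ideas are borrowed. Bolthausen bounded a partition function conditionally on an iteration [6]. We condition in the same way and apply Guerra's interpolation [13], in the form of [2], followed by the control calculation of Auffinger and Chen [4]. The functional on magnetizations in Section 3.3 is a form of the generalized TAP free energy [9]. The use of resampled disorder to produce many separated states goes back to Chatterjee [7]; see also [8]. Planting [1], and improving a weak second-moment bound by concentration [12], are standard methods.

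### 1.3 How the proof places a trap

The proposal builds its output along a path $b_s$, $0\le s\le q_*$, with orthogonal increments. We call this path the *trunk*. Sections 4 and 5 prove a rigidity statement. Outside a set of exponentially small Gibbs mass, the projection of a configuration onto the query space is close to $\pm b_s$ for some $s$. A configuration that follows one late part of the trunk must therefore follow all earlier parts.

Section 6 stops the proposal shortly before $q_*$, resamples a fraction $\delta$ of the variance of the unrevealed matrix, and finishes the run. The new trunk costs $O(\delta)$ in free energy per spin for the original matrix. Cut its final stretch into $N$ windows. By rigidity the costs of the windows telescope, so some window costs only $O(\delta/N)$.

Two resampled trunks have nearly orthogonal final stretches, except with probability $e^{-\Omega(\delta n)}$. This allows us to hide in the disorder a rank-two perturbation that rewards one window by order $\delta/\sqrt N$. For large $N$ the reward exceeds the cost, and a bottleneck appears across that window. Section 7 replaces the proposal output by a Gibbs sample.

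## 2 Notation and Gaussian completion

Constants may depend on $\beta$. We write "w.h.p." for "with probability tending to one". Limits of random quantities are in probability. Put $|z|_n^2=\langle z,z\rangle_n$, and let $\|\cdot\|$ be the Euclidean or operator norm.

Adding independent $N(0,2/n)$ diagonal entries to $(J_{ij}/\sqrt n)$ gives a GOE matrix $W$, with density proportional to $\exp(-\frac n4\operatorname{Tr}W^2)$. The diagonal does not affect $\pi$. For a symmetric matrix $W$ and $A\subset\Sigma$, set
$$H_W(z)=\tfrac12z^{\mathsf T}Wz,\qquad f_W(A)=\frac1n\log\sum_{z\in A}e^{\beta H_W(z)} .$$
If $G,G'$ are the standard Gaussian coordinates of $W,W'$, then
$$|f_W(A)-f_{W'}(A)|\le\tfrac\beta2\|W-W'\|,\qquad \|W-W'\|\le\sqrt{2/n}\,\|G-G'\| \tag{1}$$
for nonempty $A$. We use Gaussian concentration in the following form: an $L$-Lipschitz function exceeds its median, or its mean, by $t$ with probability at most $e^{-t^2/2L^2}$.

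## 3 Scalar inputs and the proposal

### 3.1 The Parisi diffusion

Our time variable $t$ is the overlap; the variable $v$ of [17] is $\beta^2t$. Let $\alpha$ be the distribution function of the Parisi measure. Then $\alpha(t)>0$ for $t>0$, and $\alpha(t)=1$ for $t\ge q_*$. Let
$$\partial_t\Phi=-\tfrac{\beta^2}2(\Phi_{yy}+\alpha\Phi_y^2),\qquad \Phi(1,y)=\log(2\cosh y),\qquad \mathcal P=\Phi(0,0)-\tfrac{\beta^2}2\int_0^1t\alpha(t)\,dt .$$
The Parisi formula [23] gives $f_W(\Sigma)\to\mathcal P$. The formula $\Phi=\log(2\cosh y)+\beta^2(1-t)/2$ extends the solution to all $t\ge q_*$.

The functions $m=\Phi_y$ and $a=\Phi_{yy}$ are continuous, and $0<a\le1-m^2$; see [3] and [17, Section 3.1]. On $0\le t\le1$, the function $\Phi$ is convex in $y$ and $\Phi-|y|$ is bounded. Hence
$$\sup_{t\le1}a(t,y)\to0\qquad(|y|\to\infty). \tag{2}$$

For a standard Brownian motion $Z$, let
$$dY_t=\beta^2\alpha(t)m(t,Y_t)\,dt+\beta\,dZ_t,\qquad Y_0=0. \tag{3}$$
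Write $m_t=m(t,Y_t)$, $a_t=a(t,Y_t)$ and $\rho(t)=\beta(\mathbb Ea_t^2)^{1/2}$. Then $m_0=0$ and $dm_t=\beta a_t\,dZ_t$. Section 3 of [17], including the proof of its Lemma 3, shows that
$$\rho=1\text{ on }[0,q_*],\qquad \rho\text{ is strictly decreasing on }[q_*,\infty),\qquad \mathbb Em_t^2=\int_0^t\rho^2\xrightarrow[t\to\infty]{}1. \tag{4}$$
In particular $1-q_*=\mathbb Ea_{q_*}<1/\beta$.

By the twice-differentiated PDE and Itô's formula, $a_t$ has drift $-\beta^2\alpha a_t^2$. Thus $p(t)=\mathbb Ea_t$ is continuous and strictly decreasing.

### 3.2 The proposal and its trunk

We use the construction of [17, Section 4.1] with its parameter $l=1/200$. Put
$$h=n^{-1/16}/\beta^2,\qquad t_k=kh,\qquad K=\lceil n^{1/16}\log n/200\rceil .$$
Each coordinate follows (3), driven by $dZ=\rho\,dB+\sqrt{1-\rho^2}\,dD$, where $D$ is an auxiliary Brownian motion. Let $M(t)\in[-1,1]^n$ be the vector of magnetizations. On $[0,h]$, the stream $B$ is also auxiliary. For $1\le k<K$, put
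$$T_k=\Big(\int_{t_{k-1}}^{t_k}\rho^2\Big)^{-1/2}\big(M(t_k)-M(t_{k-1})\big).$$
Let $u_k$ be the Gram–Schmidt orthonormalization of these vectors for $\langle\cdot,\cdot\rangle_n$. Let $\Pi_k$ project onto the span of $u_1,\dots,u_k$, and write $\Pi=\Pi_{K-1}$. The next increment of $B$ is defined by
$$g_k:=h^{-1/2}\big(B(t_{k+1})-B(t_k)\big)=\Pi_k^\perp Wu_k+\Pi_k\omega_k,$$
with a fresh standard Gaussian vector $\omega_k$. An independent bridge fills the interval. Finally, the spins $x_i$ are drawn independently with means $M_i(t_K)$.

The *run* consists of the auxiliary inputs, the answers $Wu_k$, and $x$. Let $\mathcal A$ denote the auxiliary Gaussian inputs other than $D$.

**Proposition 3 (Inputs from [17, Sections 4 and 5.1]).**

1. *The coordinates of $(B,D,x)$ are i.i.d., and $(B_i,D_i)$ is a planar Brownian motion. Given these streams up to time $t$, the mean of $x$ is $M(t)$.*
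2. *Given the first $k$ answers and the inputs used so far, $\Pi_k^\perp W\Pi_k^\perp$ is the compression of a fresh GOE matrix. For $k=K-1$ one may condition on the whole run.*
3. $\sup_{\|\xi\|\le1}|\sum_k\xi_k(T_k-u_k)|_n\to0$.
4. $\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x\mid W,\mathcal A)\,\|\,\pi\big)=o(n)$.
5. *There is a coupling of $(W,x)$ with a GOE matrix $W'$ such that $x$ is a Gibbs sample for $W'$ and $\|W-W'\|\to0$.*

Part 4 is [17, Proposition 5] with $\mathcal A$ retained in the last marginalization. Its proof gives this version. It shows that the auxiliary reference density has conditional mean one given $(x,W,\mathcal A)$, and its second change of measure involves only $(W,x)$. Under the final reference law, $\mathcal A$ is therefore independent of the Gibbs pair. Part 5 is the transport inequality of [17, Section 5.1], which gives $\mathbb E\|G-G'\|^2=o(n)$, combined with (1).

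For $|z|_n\le1$ and $0\le s\le q_*$, define
$$\xi(z)=(\langle z,u_k\rangle_n)_{1\le k<K},\qquad \xi^{(s)}_k=\sqrt h\,\mathbf 1\{t_k\le s\},\qquad b_s=\sum_k\xi^{(s)}_ku_k .$$
Since $\rho=1$ up to $q_*$, the trunk $(b_s)$ is a function of $(W,\mathcal A)$.

### 3.3 Resampling and restricted free energies

Fix $q_0\in(0,q_*)$ and put $k_0=\lfloor q_0/h\rfloor$. For $\delta\in[0,1]$ and an independent GOE matrix $\widehat W$, let
$$W^\delta=W+\Pi_{k_0}^\perp\big(-\delta W+\sqrt{2\delta-\delta^2}\,\widehat W\big)\Pi_{k_0}^\perp . \tag{5}$$
Complete the vectors $\Pi_k^\perp\widehat Wu_k$, using fresh noise, to standard Gaussian vectors $\hat g_k$. These are independent of one another and of $W$ and its run. Set $g_k^\delta=g_k$ for $k\le k_0$, and $g_k^\delta=(1-\delta)g_k+\sqrt{2\delta-\delta^2}\,\hat g_k$ otherwise.

Given the run and the $\hat g_k$, the matrix $\Pi^\perp W^\delta\Pi^\perp$ is a compressed GOE. Uniformly in $|z|_n\le1$,
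$$\frac{H_{W^\delta}(z)}n=\Big\langle z,\sum_k\xi_k(z)g_k^\delta\Big\rangle_n+\frac{H_{W^\delta}(\Pi^\perp z)}n+o(1). \tag{6}$$
To verify this, expand the quadratic form in the $u_k$. The error is
$$\tfrac12\sum_k\xi_k(z)^2\langle u_k,W^\delta u_k\rangle_n-\sum_k\xi_k(z)\langle z,\Pi_kg_k^\delta\rangle_n .$$
Each $\langle u_k,W^\delta u_k\rangle_n$ is $N(0,2/n)$, and $\mathbb E\sum_k|\Pi_kg^\delta_k|_n^2\le K^2/n\to0$.

We need bounds for trunk points as well as for spins. For $0<q\le q_*$, put
$$\Sigma_q=\{z\in[-1,1]^n:\big||z|_n^2-q\big|\le n^{-1/4}\},\qquad \Lambda_q(u)=\inf_y\{\Phi(q,y)-uy\}.$$
Put $\Sigma_1=\Sigma$. For a function $X$ on $\mathcal Z\subset\Sigma_q$, define
$$\mathcal L_q(X;\mathcal Z)=\begin{cases}\frac1n\log\sum_{z\in\mathcal Z}e^{X(z)},&q=1,\\[3pt] \frac1n\sup_{z\in\mathcal Z}\{X(z)+\sum_i\Lambda_q(z_i)\}-\frac{\beta^2}2\int_q^1t\alpha(t)\,dt,&q\le q_*.\end{cases}$$
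For a set $\mathcal C$ of coefficient vectors, write
$$\mathcal F_q(W;\mathcal C)=\mathcal L_q\big(\beta H_W;\{z\in\Sigma_q:\xi(z)\in\mathcal C\}\big),\qquad \mathrm{TAP}_q(W;z)=\mathcal L_q(\beta H_W;\{z\}).$$

**Lemma 4 (The trunk has full free energy).** *Fix $0<q\le q_*$ and $0\le s<s'\le q_*$.*

1. *W.h.p. $M(q)\in\Sigma_q$. Also $|M(q)-b_q|_n\to0$ and $\mathrm{TAP}_q(W;M(q))\to\mathcal P$.*
2. *$|x-\Pi x|_n\to0$ and $\sup_{t\le q_*}|\langle x,b_t\rangle_n-t|\to0$.*
3. $f_W\{z:\langle z,b_{s'}-b_s\rangle_n\ge\frac34(s'-s)\}\to\mathcal P$.

*Proof.* The first two claims of part 1 follow from Proposition 3(1,3) and (4). Applying (6) to $b_q$ gives $H_W(M(q))/n\to\mathbb E[m_qB_q]$, where $B_q$ is one coordinate of the stream. Next, $\Lambda_q(m_q)=\Phi(q,Y_q)-Y_qm_q$. Itô's formula and the martingale property give
$$\mathbb E\Phi(q,Y_q)=\Phi(0,0)+\tfrac{\beta^2}2\int_0^qt\alpha,\qquad \mathbb E[m_q(Y_q-\beta B_q)]=\beta^2\int_0^qt\alpha .$$
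Adding these contributions proves part 1.

By (4), $|x-M(t_{K-1})|_n\to0$, and $M(t_{K-1})$ lies in the range of $\Pi$. For fixed $t\le q_*$, we have $\langle x,b_t\rangle_n\to\mathbb Em_t^2=t$. This is uniform in $t$ because $|b_t-b_{t'}|_n^2\le|t-t'|+h$. Part 2 follows.

The set $A$ in part 3 is a function of $(W,\mathcal A)$ and contains $x$ w.h.p. So its conditional probability is at least $1/2$ w.h.p. On that event, contraction of entropy gives
$$\tfrac12\log(1/\pi(A))\le\mathrm{KL}(\mathrm{Law}(x\mid W,\mathcal A)\|\pi)+\log2 .$$
Proposition 3(4) finishes the proof. ∎

## 4 A conditional interpolation bound

This section bounds the free energy of configurations with prescribed coefficients $\xi(z)$. The first lemma is Guerra's bound on a slice.

**Lemma 5.** *Fix $q\in(0,q_*]\cup\{1\}$, and let $0\le s\le q$. Suppose a deterministic orthogonal projection $\Pi$ and a set $\mathcal Z\subset\Sigma_q$ satisfy $\langle\Pi z,\Pi z'\rangle_n=s+O(n^{-1/4})$ for $z,z'\in\mathcal Z$. Let $X(z)=\beta H_{\widetilde W}(\Pi^\perp z)$, with $\widetilde W$ GOE. Then, uniformly in $s,\Pi,\mathcal Z$ and $y\in\mathbb R^n$,*
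$$\mathbb E\,\mathcal L_q(X(z)+y\cdot z;\mathcal Z)\le\frac1n\sum_i\Phi(s,y_i)-\frac{\beta^2}2\int_s^1t\alpha(t)\,dt+o(1).$$

*Proof.* If $q=1$, put $\varphi(z)=y\cdot z$ and $L=1$. Otherwise put $\varphi(z)=y\cdot z+\sum_i\Lambda_q(z_i)$ and $L=\log^2n$.

In the second case, partition $[-1,1]^n$ into cubes of side $1/n$. In each cube meeting $\mathcal Z$, keep one point of $\mathcal Z$ that maximizes $\varphi$ there to within $1$. This changes $\sup(X+\varphi)$ by $O(1+\|\widetilde W\|)$. At most $(2n)^n$ points remain, so replacing a maximum over them by $L^{-1}\log\sum e^{L(\cdot)}$ costs $o(n)$.

By the $L^1$ stability of the Parisi equation [13], we may approximate $\alpha$ by a step function with strictly increasing values in $(0,1)$. Let $(w_\lambda)$ be the corresponding Ruelle cascade on $[s,q]$, with overlaps $Q_{\lambda\lambda'}\in[s,q]$ and $Q_{\lambda\lambda}=q$. Take independent centered Gaussian fields $\psi_1,\dots,\psi_n$ and $\psi_0$ on its leaves. The first $n$ have covariance $\beta^2(Q-s)$, and the last has covariance $\frac{n\beta^2}2(Q^2-s^2)$. Set
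$$U(z,\lambda)=X(z)+\psi_0(\lambda),\qquad V(z,\lambda)=\sum_{i=1}^nz_i\psi_i(\lambda).$$
The covariance of $U$ minus that of $V$ equals
$$\tfrac{n\beta^2}2\big(\langle z,z'\rangle_n-Q_{\lambda\lambda'}\big)^2+O(n^{3/4}).$$
It is at least $-O(n^{3/4})$ everywhere, and it is $O(n^{3/4})$ on the diagonal. Consider
$$\Gamma(U)=\log\sum_\lambda w_\lambda\Big(\sum_ze^{L(U(z,\lambda)+\varphi(z))}\Big)^{1/L}.$$
Since $L\ge1$, its Hessian has nonpositive off-diagonal entries, zero row sums, and trace at most $L$. Gaussian interpolation gives $\mathbb E\Gamma(U)\le\mathbb E\Gamma(V)+O(Ln^{3/4})$.

The cascade recursion [21, Chapter 2] evaluates both sides. On the left, $\psi_0$ contributes $\frac{n\beta^2}2\int_s^qt\alpha$. On the right, the factor multiplying $w_\lambda$ is at most $\exp\{\sum_i\Phi(q,y_i+\psi_i(\lambda))+o(n)\}$. Hence $\mathbb E\Gamma(V)\le\sum_i\Phi(s,y_i)+o(n)$. Let the step approximation error tend to zero. ∎

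We now define the cost of a deterministic coefficient vector $\xi$ with $s=\|\xi\|^2\le1$. The definition uses a single coordinate of the run.

Fill in the $\hat g_k$ to a Brownian motion $\widehat B$ independent of the run. Let $dB^\delta=dB$ before $t_{k_0+1}$, and $dB^\delta=(1-\delta)dB+\sqrt{2\delta-\delta^2}\,d\widehat B$ afterward. Put $e(r)=\xi_k/\sqrt h$ on $[t_k,t_{k+1})$ for $1\le k<K$, and $e=0$ elsewhere. The formulas
$$\tau(r)=\int_0^re^2,\qquad B^\xi_{\tau(r)}=\int_0^re\,dB^\delta$$
define a Brownian motion on $[0,s]$, with $B^\xi_s=\sum_k\xi_kg_k^\delta$.

Let $U_t=\sum_{j\le k}\xi_jT_j$ for $t\in[\tau(t_k),\tau(t_{k+1}))$. This process is adapted to the time-changed filtration. The scalar variables $T_j$ are orthonormal, so $\mathbb EU_t^2=\sum_{j\le k}\xi_j^2\ge t$. Define
$$Y^\xi_t=\beta B^\xi_t+\beta^2\int_0^t\alpha U,\qquad I_\delta(\xi)=\frac{\beta^2}2\int_0^s\alpha(t)\,\mathbb E\big(U_t-m(t,Y^\xi_t)\big)^2dt .$$

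**Proposition 6 (Cost of a projection).** *Fix $\delta$ and $q\in(0,q_*]\cup\{1\}$. For any deterministic subsets $\mathcal C=\mathcal C_n$ of the unit ball,*
$$\mathcal F_q(W^\delta;\mathcal C)\le\mathcal P-\inf_{\xi\in\mathcal C}I_\delta(\xi)+o(1).$$

*Proof.* Cover $\mathcal C$ by at most $(2n+1)^K$ balls of radius $1/n$ centered in $\mathcal C$. For a center $\xi$, write $\beta^2\int_0^s\alpha U=\sum_k\lambda_kT_k$. The vector $\lambda$ is deterministic, and
$$\|\lambda\|\le\beta^2,\qquad \lambda\cdot\xi=\beta^2\int_0^s\alpha\,\mathbb EU_t^2\,dt .$$
Let $y=\sum_k(\beta\xi_kg_k^\delta+\lambda_kT_k)\in\mathbb R^n$. Its coordinates are independent copies of $Y_s^\xi$. By (6) and Proposition 3(3), whenever $\xi(z)$ lies in this ball,
$$\beta H_{W^\delta}(z)=y\cdot z-n\,\lambda\cdot\xi+\beta H_{W^\delta}(\Pi^\perp z)+o(n).$$
The error is uniform over all balls and all such $z$.

Condition on the run and the $\hat g_k$, and apply Lemma 5. If the slice is nonempty, $s$ exceeds $q$ by at most $O(n^{-1/4})$, so we may use $s\wedge q$ at negligible cost. A deviation of $n^{-1/4}$ above the conditional mean has probability $e^{-\Omega(\sqrt n)}$. The number of balls is $e^{o(\sqrt n)}$. Thus, simultaneously, each ball contributes at most
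$$\frac1n\sum_i\Phi(s,y_i)-\beta^2\int_0^s\alpha\,\mathbb EU_t^2\,dt-\frac{\beta^2}2\int_s^1t\alpha+o(1). \tag{7}$$

The empirical average in (7) may be replaced by its mean, uniformly. Indeed, $\Phi(s,\cdot)$ is $1$-Lipschitz, and one row of $(g_k^\delta,T_k)_k$ has expected squared norm at most $2K$. For a fixed first argument of $\Phi$, symmetrization and contraction bound the expected supremum of the error over $\xi,\lambda$ by $O(\sqrt{K/n})$. A finite grid handles the first argument, since $|\partial_t\Phi|\le\beta^2$.

Finally, Itô's formula and the PDE give
$$\mathbb E\Phi(s,Y_s^\xi)=\Phi(0,0)+\frac{\beta^2}2\int_0^s\alpha\,\mathbb EU_t^2\,dt-I_\delta(\xi).$$
Substitute this in (7) and use $\mathbb EU_t^2\ge t$. Combining the balls costs $o(1)$. ∎

## 5 Rigidity and the cost of resampling

### 5.1 Configurations follow the trunk

For $\zeta>0$, let $\mathcal N_\zeta$ be the set of vectors in the unit ball at distance greater than $\zeta$ from $\{\pm\xi^{(s)}:0\le s\le q_*\}$.

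**Proposition 7 (Rigidity).** *For every $\zeta>0$ there is $\kappa>0$ such that, for each fixed $q\in(0,q_*]\cup\{1\}$, w.h.p. $\mathcal F_q(W;\mathcal N_\zeta)\le\mathcal P-\kappa$.*

*Proof.* By Proposition 6, it suffices to prove the following. If $n\to\infty$, $I_0(\xi)\to0$ and $s=\|\xi\|^2\to\bar s$, then $\bar s\le q_*$, and $\|\xi\mp\xi^{(\bar s)}\|\to0$ along a subsequence, for one choice of sign. We may assume $\bar s>0$.

**A second Parisi diffusion.** Let $\widetilde Y$ solve (3) with driver $B^\xi$, and put $\tilde m_t=m(t,\widetilde Y_t)$. Then
$$|Y^\xi_t-\widetilde Y_t|\le\beta^2\int_0^t\alpha\,|U-m(\cdot,Y^\xi)|+\beta^2\int_0^t|Y^\xi-\widetilde Y| .$$
Gronwall's inequality gives $\int_0^s\alpha\,\mathbb E(U_t-\tilde m_t)^2dt\to0$. Since $\alpha$ is positive near $\bar s$, there are times $t\to\bar s$ at which $\mathbb E(U_t-\tilde m_t)^2\to0$. The remaining increments of both processes have second moment $O(s-t)$. Hence
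$$\mathbb E\Big(\sum_k\xi_kT_k-\tilde m_s\Big)^2\to0. \tag{8}$$
The two variables have second moments $s$ and $\int_0^s\rho^2$. By (4), $\bar s\le q_*$.

**Matching the integrands.** Put $\tilde a_r=a(\tau(r),\widetilde Y_{\tau(r)})$. For a deterministic step function $\phi$,
$$\sum_k\xi_kT_k=\int\phi(r)a_r\,dZ_r,\qquad \tilde m_s=\beta\int e(r)\tilde a_r\,dB_r .$$
Let $\chi(r)=\mathbb E[a_r\tilde a_r]/(\mathbb Ea_r^2\,\mathbb E\tilde a_r^2)^{1/2}$, which lies in $(0,1]$. Apply the Itô isometry, using $d\langle Z,B\rangle=\rho\,dr$, and minimize pointwise over $\phi$. The left side of (8) is then at least
$$\int\rho(\tau(r))^2\big(1-\rho(r)^2\chi(r)^2\big)\,d\tau(r).$$
Here $\rho(\tau(r))\ge\rho(1)>0$. We can therefore choose deterministic times $r=r_n$ with $\tau(r)\to\bar s$ and $\rho(r)\chi(r)\to1$.

By (4), $r\to\bar r\le q_*$ along a subsequence. The $L^2$ norms of $a_r$ and $\tilde a_r$ both tend to $1/\beta$, so
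$$\mathbb E(a_r-\tilde a_r)^2\to0. \tag{9}$$
Taking means gives $p(\bar r)=p(\bar s)$. Since $p$ is strictly decreasing, $\bar r=\bar s$.

**Matching the drivers.** The pair $(Z_r,B^\xi_{\tau(r)})$ is jointly Gaussian, and both variances tend to $\bar s$. Also $|Y_r-\beta Z_r|\le\beta^2$ and $|\widetilde Y_{\tau(r)}-\beta B^\xi_{\tau(r)}|\le\beta^2$ for large $n$. Thus $a_r\ge a_*$ on $\{|Z_r|\le1\}$, for a constant $a_*>0$. By (2), there is a constant $L$ such that $\tilde a_r\le a_*/2$ on $\{|B^\xi_{\tau(r)}|\ge L\}$.

If the correlation of the pair stayed away from $\pm1$, the intersection of these events would have probability bounded below. That contradicts (9). Along a subsequence, therefore, $B^\xi_s\mp B_{\bar s}\to0$ in $L^2$. Now $B_s^\xi=\sum_k\xi_kg_k$, while $B_{\bar s}$ is within $O(\sqrt h)$ of $\sum_k\xi_k^{(\bar s)}g_k$ in $L^2$. Orthonormality of the $g_k$ proves the claim. ∎

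### 5.2 A cost linear in the resampled variance

For $b>0$, put $\mathcal C_b=\{\xi:\|\xi\|\le1,\ \sum_{k>k_0}\xi_k^2\ge b\}$.

**Proposition 8.** *There is $\gamma=\gamma(\beta,b)\in(0,1]$ with the following property. Fix $\delta\in(0,1]$ and $q\in(0,q_*]$. W.h.p. over $W$ and its run,*
$$\mathbb P_{\widehat W}\big(\mathcal F_q(W^\delta;\mathcal C_b)>\mathcal P-\gamma\delta/2\big)\le\exp\Big(-\frac{\gamma^2\delta n}{8\beta^2}\Big). \tag{10}$$

*Proof.* Let $\xi\in\mathcal C_b$ and $t\in[s-b/2,s)$. Separate the contribution of $\widehat B$ by writing $Y_t^\xi=R_t+\varsigma g$. Here $g$ is standard normal and independent of $(R_t,U_t)$, and
$$\beta^2\delta b/2\le\varsigma^2\le\beta^2,\qquad \mathbb ER_t^2\le4\beta^4 .$$
Cauchy–Schwarz against $g$ and Gaussian integration by parts give
$$\mathbb E_g\big(U_t-m(t,R_t+\varsigma g)\big)^2\ge\varsigma^2\big(\mathbb E_g\,a(t,R_t+\varsigma g)\big)^2 .$$
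The last factor is bounded below on $\{|R_t|\le3\beta^2\}$, an event of probability at least $1/2$. Also $\alpha(t)\ge\alpha(b/2)>0$. Integrating over $t$ yields $I_\delta(\xi)\ge2\gamma\delta$ for a suitable $\gamma$.

By Proposition 6, w.h.p. the median of $\mathcal F_q(W^\delta;\mathcal C_b)$ over $\widehat W$ is at most $\mathcal P-\gamma\delta$. As in (1), this functional is $\beta\sqrt{\delta/n}$-Lipschitz in the Gaussian coordinates of $\widehat W$. Concentration proves (10). ∎

## 6 Planting a bottleneck

Choose constants in the following order. Put
$$\ell=\min(\varepsilon,q_*)/4,\qquad q_0=q_*-2\ell,\qquad \gamma=\gamma(\beta,\ell/2),\qquad \gamma_1=\gamma^2/(8\beta^2).$$
Take an integer $N\ge2$ so large that $w=\ell/N$ satisfies
$$\frac4{N-1}\le\frac{\ell\sqrt{\gamma_1w}}{25}. \tag{11}$$
Set $\zeta=\ell^2w^2/2048$, and take $\kappa$ from Proposition 7. For $\delta>0$ put
$$\theta=\sqrt{\gamma_1\delta/w},\qquad \nu=\beta\sqrt\delta\,\theta,\qquad d=\frac{\nu\ell w}4=\frac{\beta\delta\ell\sqrt{\gamma_1w}}4\le\beta\delta .$$
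Choose $C_0$ so that the difference of two independent GOE matrices has norm at most $C_0$, except with probability $e^{-n}$. Fix any $\delta\in(0,1)$ small enough that
$$C_0\beta\sqrt\delta+\nu+5\beta\delta\le\kappa/4. \tag{12}$$

Stop the proposal after $k_0$ queries. Let $R=W-\Pi_{k_0}^\perp W\Pi_{k_0}^\perp$ be the revealed part of its matrix. With independent GOE matrices $V^\circ,V_0,V_1,V_2$, define
$$W_i=R+\Pi_{k_0}^\perp\big(\sqrt{1-\delta}\,V^\circ+\sqrt\delta\,V_i\big)\Pi_{k_0}^\perp,\qquad i=0,1,2 .$$
Finish the run on each $W_i$ with independent auxiliary inputs. Superscripts will identify the runs.

By Proposition 3(2), each matrix together with its run has the proposal law. Given $W_1$ and its run, each of $W_0,W_2$ is distributed as $W_1^\delta$ in (5). Let $\mathcal B$ be generated by the common initial run and $V^\circ$. Given $\mathcal B$, the three continuations are i.i.d.

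For $|\Delta|_n\le1$, define subsets of $\Sigma$ by
$$S_\Delta=\{\langle z,\Delta\rangle_n\ge w/4\},\qquad L_\Delta=\{w/5\le\langle z,\Delta\rangle_n\le3w/10\},$$
$$E_\Delta=L_\Delta\cup\{z\in S_\Delta:\langle z,b_{q_0}\rangle_n<q_0-2\zeta\}.$$
The vector $b_{q_0}$ is common to all three runs. Put
$$\Psi(W)=\max_{\Delta:\,S_\Delta\neq\emptyset}\ \min\big\{f_W(S_\Delta)-f_W(E_\Delta),\ f_W(S_\Delta)-\mathcal P+4\beta\delta\big\}.$$
Only finitely many pairs of sets occur. By (1), $\Psi$ is $\beta$-Lipschitz in operator norm.

**Proposition 9.** *W.h.p., $\Psi(W_0)\ge d/3$.*

*Proof.* Put $v_j=q_*-\ell+jw$ for $0\le j\le N$. For a run, and for $1\le j\le N$, define
$$A=b_{v_0}-b_{q_0},\qquad \Delta_j=b_{v_j}-b_{v_{j-1}},\qquad P_j=\frac{A\Delta_j^{\mathsf T}+\Delta_jA^{\mathsf T}}n .$$
These vectors are orthogonal to one another and to the first $k_0$ queries. Moreover,
$$|A|_n^2=\ell+O(h),\qquad |\Delta_j|_n^2=w+O(h),\qquad H_{P_j}(z)=n\langle z,A\rangle_n\langle z,\Delta_j\rangle_n .$$
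We first show that adding a multiple of some $P_j^{(1)}$ creates a bottleneck. We then remove this perturbation.

**One window has a small cost.** In this step and the next, all vectors belong to run 1. Let $\mathcal O=\{z\in\Sigma:\xi(z)\in\mathcal N_\zeta\}$. Since $\|W_0-W_1\|\le C_0\sqrt\delta$ w.h.p., Proposition 7 and (12) give
$$f_{W_0}(\mathcal O)\le\mathcal P-5\beta\delta-\nu\qquad\text{w.h.p.} \tag{13}$$

Suppose $z\notin\mathcal O$ and $\langle z,\Delta_j\rangle_n\ge w/5$. Then $\xi(z)$ must be within $\zeta$ of $+\xi^{(s)}$ for some $s>v_{j-1}$. For large $n$, this implies
$$\langle z,\Delta_i\rangle_n\ge\tfrac34w\quad(i<j),\qquad |\langle z,A\rangle_n-\ell|\le\ell/10,\qquad \langle z,b_{q_0}\rangle_n\ge q_0-2\zeta. \tag{14}$$
Set $C_j=\{z\notin\mathcal O:\langle z,\Delta_j\rangle_n\ge\frac34w\}$. For $j\ge2$, (14) gives
$$C_j\subset C_{j-1},\qquad E_{\Delta_j}\setminus\mathcal O=L_{\Delta_j}\setminus\mathcal O\subset C_{j-1}.$$

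Let $C=\{z:\langle z,\Delta_N\rangle_n\ge\frac34w\}$. By Lemma 4(3), $f_{W_1}(C)\to\mathcal P$. Let $\mu$ be the Gibbs law of $W_1$ conditioned on $C$. Jensen's inequality gives
$$f_{W_0}(C)\ge f_{W_1}(C)+\frac\beta n\,\mathbb E_\mu H_{W_0-W_1}.$$
Use (5) for $W_0-W_1$. When $\|W_1\|\le3$, its first term contributes at least $-\frac32\beta\delta$. Its second term contributes a conditionally centered Gaussian of variance $O(1/n)$. Hence $f_{W_0}(C)\ge\mathcal P-2\beta\delta$ w.h.p. Together with (13), this yields
$$\mathcal P-3\beta\delta\le f_{W_0}(C_N)\le\dots\le f_{W_0}(C_1)\le\mathcal P+\beta\delta .$$
By (11), some $j\ge2$ satisfies
$$f_{W_0}(C_{j-1})-f_{W_0}(C_j)\le\frac{4\beta\delta}{N-1}\le\frac{\nu\ell w}{25}. \tag{15}$$

**Rewarding that window.** For this $j$, let $W^+=W_0+\sqrt\delta\,\theta P_j$. The perturbation adds $\nu\langle z,A\rangle_n\langle z,\Delta_j\rangle_n$ to $\beta H(z)/n$. By (13) and (14),
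$$\begin{aligned}f_{W^+}(S_{\Delta_j})&\ge f_{W_0}(C_j)+0.675\,\nu\ell w,\\ f_{W^+}(E_{\Delta_j}\setminus\mathcal O)&\le f_{W_0}(C_{j-1})+0.33\,\nu\ell w,\\ f_{W^+}(\mathcal O)&\le\mathcal P-5\beta\delta .\end{aligned}$$
By (15), the first quantity exceeds each of the others by at least $0.3\,\nu\ell w$. It is also at least $\mathcal P-3\beta\delta$. Thus
$$\max_{j\le N}\Psi\big(W_0+\sqrt\delta\,\theta P_j^{(1)}\big)\ge d\qquad\text{w.h.p.} \tag{16}$$

**Two planted matrices are nearly orthogonal.** Call run $i$ *good* if, for every $q\in\{q_0,v_0,\dots,v_N\}$:

- the conclusion of Proposition 7 holds for this run;
- (10) holds for this run, with $b=\ell/2$;
- $M^{(i)}(q)\in\Sigma_q$, $|M^{(i)}(q)-b_q^{(i)}|_n\le\zeta/2$, and $\mathrm{TAP}_q(W_i;M^{(i)}(q))\ge\mathcal P-\gamma\delta/4$.

This event, $\mathcal G_i$, depends only on $W_i$ and its run. It holds w.h.p. by Lemma 4 and Propositions 7 and 8.

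Work on $\mathcal G_1\cap\mathcal G_2$. Discard the event $\|W_1-W_2\|>C_0\sqrt\delta$. For each grid point $q$, also discard the event in (10), formed from run 1 with $W_2$ as the resampled matrix. The discarded probability is at most $(N+3)e^{-\gamma_1\delta n}$.

On the remainder, let $\xi$ be the coefficient vector of $M^{(2)}(q)$ in the queries of run 1. The TAP value of this point for $W_2$ exceeds $\mathcal P-\gamma\delta/2$, so $\xi\notin\mathcal C_{\ell/2}$. By (12), its TAP value for $W_1$ exceeds $\mathcal P-\kappa$, so $\xi\notin\mathcal N_\zeta$.

Hence $\xi$ is within $\zeta$ of some $\pm\xi^{(s)}$. We must have $s\le v_0$, since otherwise $\sum_{k>k_0}\xi_k^2\ge(\sqrt\ell-\zeta)^2-o(1)>\ell/2$. It follows that $|\langle M^{(2)}(q),\Delta_j^{(1)}\rangle_n|\le\zeta$ for every $j$. Taking differences over grid points gives
$$|\langle A^{(2)},\Delta_j^{(1)}\rangle_n|\le3\zeta,\qquad |\langle\Delta_j^{(2)},\Delta_j^{(1)}\rangle_n|\le3\zeta .$$
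Consequently
$$\tfrac12\operatorname{Tr}\big(P_j^{(1)}P_j^{(2)}\big)=\langle A^{(1)},A^{(2)}\rangle_n\langle\Delta_j^{(1)},\Delta_j^{(2)}\rangle_n+\langle A^{(1)},\Delta_j^{(2)}\rangle_n\langle\Delta_j^{(1)},A^{(2)}\rangle_n\le6\zeta. \tag{17}$$
Without any restriction, Cauchy–Schwarz bounds the left side by $\ell w+O(h)\le w$.

**Removing the perturbation.** Adding $\sqrt\delta\,\theta P_j^{(1)}$ to $W_0$ amounts to adding $\theta P_j^{(1)}$ to $V_0$. Define
$$\mathsf L_j=\mathbb E\Big[\mathbf 1_{\mathcal G_1}\exp\Big(\frac{n\theta}2\operatorname{Tr}\big(V_0P_j^{(1)}\big)-\frac{n\theta^2}4\operatorname{Tr}\big((P_j^{(1)})^2\big)\Big)\,\Big|\,\mathcal B,V_0\Big].$$
The Gaussian shift formula gives
$$\mathbb E\big[\mathsf L_j\mathbf 1_{\{\Psi(W_0)\ge d\}}\mid\mathcal B\big]=\mathbb P\big(\mathcal G_1,\ \Psi(W_0+\sqrt\delta\,\theta P_j^{(1)})\ge d\mid\mathcal B\big). \tag{18}$$
By (16), w.h.p. over $\mathcal B$, the right side is at least $1/(2N)$ for some $j$.

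Integrating out $V_0$, and using (17) and $\theta^2w=\gamma_1\delta$, gives
$$\mathbb E\mathsf L_j^2=\mathbb E\Big[\mathbf 1_{\mathcal G_1\cap\mathcal G_2}\exp\Big(\frac{n\theta^2}2\operatorname{Tr}\big(P_j^{(1)}P_j^{(2)}\big)\Big)\Big]\le e^{6\zeta\theta^2n}+N+3 .$$
By Markov's inequality, w.h.p. $\mathbb E[\mathsf L_j^2\mid\mathcal B]\le e^{7\zeta\theta^2n}$ for every $j$. Cauchy–Schwarz in (18) now shows that, w.h.p. over $\mathcal B$,
$$\mathbb P(\Psi(W_0)\ge d\mid\mathcal B)>e^{-8\zeta\theta^2n}. \tag{19}$$

Given $\mathcal B$, the variable $\Psi(W_0)$ is $\beta\sqrt{2\delta/n}$-Lipschitz in the Gaussian coordinates of $V_0$. If its conditional median were at most $d/2$, the probability in (19) would be at most
$$\exp\Big(-\frac{d^2n}{16\beta^2\delta}\Big)=\exp\Big(-\frac{\ell^2w^2\theta^2n}{256}\Big)=e^{-8\zeta\theta^2n}.$$
So the conditional median exceeds $d/2$ w.h.p. One more application of concentration proves the proposition. ∎

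## 7 From the proposal to a Gibbs sample

The bottleneck of Proposition 9 is tied to $b_{q_0}$, which also lies on the trunk of run 0. Rigidity converts this into an overlap with the output of that run.

*Proof of Theorem 1.* Write $W=W_0$, and use the output $x$ and the coefficients of run 0. Put $\mathcal O_0=\{z\in\Sigma:\xi(z)\in\mathcal N_\zeta\}$. By Proposition 7, $f_W(\mathcal O_0)\le\mathcal P-\kappa$ w.h.p.

If $z\notin\mathcal O_0$, then $|\Pi z\mp b_s|_n\le\zeta$ for some sign and some $s\le q_*$. By Lemma 4(2), w.h.p. for all such $z$,
$$|\langle z,x\rangle_n\mp s|\le2\zeta. \tag{20}$$
If also $\langle z,b_{q_0}\rangle_n\ge q_0-2\zeta$, then $\Pi z$ is close to $+b_s$, with $s\ge q_0-4\zeta$. In that case $|\langle z,x\rangle_n-q_*|\le2\ell+6\zeta\le\varepsilon$. Therefore
$$E^*_\Delta:=L_\Delta\cup\{z\in S_\Delta:|\langle z,x\rangle_n-q_*|>\varepsilon\}\ \subset\ E_\Delta\cup\mathcal O_0 .$$

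Define $\Psi^*(W,x)$ by the formula for $\Psi$, with $E^*_\Delta$ in place of $E_\Delta$. By (12), $\kappa\ge4\beta\delta+d$. Proposition 9 thus gives $\Psi^*(W,x)\ge d/4$ w.h.p.

This functional depends only on $(W,x)$ and is $\beta$-Lipschitz in $W$. Proposition 3(5) therefore gives $\Psi^*(W,\sigma)\ge d/5$ w.h.p. when $W$ is GOE and $\sigma\sim\pi$.

Take a maximizing $\Delta$, and put $S=S_\Delta$ and $\eta=5\beta\delta$. Since $f_W(\Sigma)\to\mathcal P$, w.h.p.
$$\pi(S)\ge2e^{-\eta n},\qquad \pi(E^*_\Delta)\le\exp\Big(-\frac{\ell\sqrt{\gamma_1w}}{100}\,\eta n\Big)\pi(S).$$
The sets $S$ and $-S$ are disjoint and have equal mass, so $\pi(S)\le1/2$. Flipping at most $cn$ spins changes $\langle z,\Delta\rangle_n$ by at most $2\sqrt c$. Hence $\partial_{cn}S\subset L_\Delta$ when $c\le(w/40)^2$. All three conclusions follow with
$$c=\min\big\{\ell\sqrt{\gamma_1w}/100,\ (w/40)^2\big\}.$$
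This constant does not depend on $\delta$, and every sufficiently small $\delta$ satisfies (12). ∎

The same argument justifies the optimality of $q_*$ stated in Section 1.1. By (20), the set $\{z:|\langle z,x\rangle_n|>q_*+\varepsilon\}$ lies in $\mathcal O_0$. After the coupling of Proposition 3(5), the corresponding set for $\sigma$ has Gibbs mass at most $e^{-\kappa n/2}$ w.h.p.
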